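# A SHORT PROOF OF MLSVD RECOVERY FROM FIBERS OBSERVED IN A SINGLE MODE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sørensen, Hendrikx and De Lathauwer showed that the multilinear singular value decomposition (MLSVD) of a third-order complex tensor can be recovered from noise-free mode-3 fibers under deterministic conditions. Each of the first two unfoldings must contain fully observed submatrices that attain its rank, cover its rows and have an overlap matrix of full column rank. A sampled Kronecker product of two factor matrices must also have full column rank. We give a short, self-contained proof of this theorem. The low-rank constraints are replaced by linear equations read from the data, and each frontal slice is shown to be the only solution of one linear system. This gives uniqueness and recovery together. The remaining hypothesis of the original theorem, on the rank of the observed fibers, is not needed and follows from the others.

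**Key words.** tensor completion, multilinear singular value decomposition, fiber sampling, subspace intersection, uniqueness.

## 1. Introduction

The MLSVD [1] describes a tensor by one orthonormal basis per mode and a core tensor. For a complete tensor, the bases come from ordinary singular value decompositions. In many datasets, however, each fiber along one mode is either recorded in full or missing altogether. One then asks whether the recorded fibers determine the decomposition, and whether linear algebra suffices to find it.

For the canonical polyadic decomposition, this question was studied in [8]. For the MLSVD, Sørensen, Hendrikx and De Lathauwer gave sufficient conditions in [9, Theorem 5.1], extending their conference paper [3]. That theorem is the subject of this note.

The original proof rests on a result about column spaces of incomplete matrices [9, Theorem 3.4]. An unknown change-of-basis matrix is attached to each observed submatrix, and these unknowns are coupled in a block system. The system is factored, the unknowns are reduced to square matrices, and a kernel dimension is computed with a separate block-matrix lemma. The tensor theorem is then assembled from three subspace computations and a system for the core.

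Several ingredients of our proof are known. Constraining a column space by intersecting the subspaces compatible with observed submatrices goes back at least to Jacobs [4]. The idea is used for generic subspaces in [5] and underlies the algorithms in [9, section 4]. The later treatments in [6, section 3.1] and [7, section III] take as a working assumption that the intersection has the correct dimension, and refer to earlier work, including [9], for overlap conditions. Comparing local coefficients on overlaps is familiar from manifold alignment and affine rigidity [2, 10]. Finally, the telescoping sum below is the idea behind [9, Lemma 3.3], and the Kronecker product argument is the one used for the core in [9].

The contribution is a more direct route through these ideas.

- The column space theorem is proved by two inclusions, one vector at a time. No change-of-basis matrices, right factor, auxiliary block matrices or induction are needed.
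- The tensor theorem follows by subtracting two solutions of one linear system. The third factor matrix and the core play no role in the proof.
- Only five of the six hypotheses of [9, Theorem 5.1] are used. Under these, uniqueness holds without a bound on the mode-3 rank of competing tensors. As in the original theorem, the data are exact and nothing is assumed to be generic.

Section 2 recalls the MLSVD and the observation model. Section 3 treats matrices and section 4 treats tensors. The whole argument consists of the proofs of Theorems 3.1 and 4.1. The discussions after them relate it to the earlier conditions and algorithms.

**Notation.** We write $\mathbf a$, $\mathbf A$ and $\mathcal A$ for vectors, matrices and tensors over $\mathbb C$. The superscripts $*$, $\mathrm T$, $\mathrm H$ and $\dagger$ indicate the conjugate, transpose, conjugate transpose and pseudoinverse. For an index set $\alpha$, the symbols $\mathbf a_\alpha$ and $\mathbf A_\alpha$ denote restriction to the rows in $\alpha$. The operator $\operatorname{vec}$ stacks columns, so that $\operatorname{vec}(\mathbf A\mathbf E\mathbf B^{\mathrm T})=(\mathbf B\otimes\mathbf A)\operatorname{vec}(\mathbf E)$.

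The $k$th frontal slice of $\mathcal X$ is $\mathbf X_{::k}$. The unfolding $\mathbf X_{[n]}$ has the mode-$n$ fibers as its columns, in any fixed order. The product $\mathcal X\cdot_n\mathbf A$ applies $\mathbf A$ to each of these fibers.

## 2. Multilinear singular value decomposition

Let $\mathcal X\in\mathbb C^{I\times J\times K}$ have multilinear rank $(R_1,R_2,R_3)$, that is, $R_n=\operatorname{rank}(\mathbf X_{[n]})$. Let $\mathbf A$, $\mathbf B$ and $\mathbf C$ hold orthonormal left singular vectors of $\mathbf X_{[1]}$, $\mathbf X_{[2]}$ and $\mathbf X_{[3]}$ for the nonzero singular values, in decreasing order. The MLSVD [1] is the factorization

$$
\mathcal X=\mathcal G\cdot_1\mathbf A\cdot_2\mathbf B\cdot_3\mathbf C,
\qquad
\mathcal G=\mathcal X\cdot_1\mathbf A^{\mathrm H}\cdot_2\mathbf B^{\mathrm H}\cdot_3\mathbf C^{\mathrm H}.
\tag{2.1}
$$

Recovering $\mathcal X$ therefore recovers its MLSVD, up to the choice of singular vectors that is present even for complete data.

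We observe the fibers $\mathbf x_{ij:}$ for $(i,j)$ in a set $\Omega$. The selection matrix $\mathbf S_{\rm fib}$ is defined so that $\mathbf S_{\rm fib}\operatorname{vec}(\mathbf Z)$ lists the entries $z_{ij}$, $(i,j)\in\Omega$, of an $I\times J$ matrix $\mathbf Z$.

## 3. Matrix completion: uniqueness of the column space

### 3.1. Problem definition

Let $\mathbf M\in\mathbb C^{J\times F}$ have rank $R$, and let the columns of $\mathbf B\in\mathbb C^{J\times R}$ be a basis of its range. For $\ell=1,\dots,L$, we know the submatrix $\mathbf M^{(\ell)}_{\rm obs}$ with row set $\alpha_\ell$ and column set $\beta_\ell$. A *completion* is a $J\times F$ matrix of rank at most $R$ that has these submatrices in these positions. In particular, $\mathbf M$ is a completion.

The data define the subspace

$$
H=\bigl\{\mathbf x\in\mathbb C^J:\ \mathbf x_{\alpha_\ell}\in\operatorname{range}(\mathbf M^{(\ell)}_{\rm obs})\text{ for }\ell=1,\dots,L\bigr\}.
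\tag{3.1}
$$

Explicitly, $H$ is the solution set of the linear equations $(\mathbf I-\mathbf M^{(\ell)}_{\rm obs}\mathbf M^{(\ell)\dagger}_{\rm obs})\,\mathbf x_{\alpha_\ell}=\mathbf 0$, $\ell=1,\dots,L$.

### 3.2. Uniqueness conditions

The conditions involve the overlap matrix $\boldsymbol\nabla$ of [9, (3.13)]. It acts on a stack $\mathbf d$ of vectors $\mathbf d_1,\dots,\mathbf d_{L-1}\in\mathbb C^R$ and has one block row for each pair of submatrices:

$$
(\boldsymbol\nabla\mathbf d)_{\ell,m}=\mathbf B_{\alpha_\ell\cap\alpha_m}(\mathbf d_\ell+\dots+\mathbf d_{m-1}),
\qquad 1\le \ell<m\le L.
\tag{3.2}
$$

For instance, $L=3$ gives

$$
\boldsymbol\nabla=
\begin{bmatrix}
\mathbf B_{\alpha_1\cap\alpha_2}&\mathbf 0\\
\mathbf B_{\alpha_1\cap\alpha_3}&\mathbf B_{\alpha_1\cap\alpha_3}\\
\mathbf 0&\mathbf B_{\alpha_2\cap\alpha_3}
\end{bmatrix}.
$$

An empty overlap contributes no rows. If $L=1$, there are no columns and full column rank holds vacuously.

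**Theorem 3.1.** *Suppose that $\mathbf M$ and all the $\mathbf M^{(\ell)}_{\rm obs}$ have rank $R$, and that*

$$
\boldsymbol\nabla\text{ has full column rank},\qquad
\alpha_1\cup\dots\cup\alpha_L=\{1,\dots,J\}.
\tag{3.3}
$$

*Then every completion, including $\mathbf M$, has column space $H$.*

*Proof.* Let $\mathbf M'$ be a completion. For each $\ell$, its columns indexed by $\beta_\ell$ contain the rank-$R$ submatrix $\mathbf M^{(\ell)}_{\rm obs}$. Hence $\mathbf M'$ has rank exactly $R$, and these columns span its range. Restricting to the rows in $\alpha_\ell$ shows that $\operatorname{range}(\mathbf M')\subseteq H$.

Now let $\mathbf x\in H$. The columns of $\mathbf M^{(\ell)}_{\rm obs}$ lie in $\operatorname{range}(\mathbf B_{\alpha_\ell})$, so $\mathbf x_{\alpha_\ell}=\mathbf B_{\alpha_\ell}\mathbf c_\ell$ for some $\mathbf c_\ell\in\mathbb C^R$. With $\mathbf d_\ell=\mathbf c_\ell-\mathbf c_{\ell+1}$, the sum in (3.2) telescopes:

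$$
(\boldsymbol\nabla\mathbf d)_{\ell,m}
=\mathbf B_{\alpha_\ell\cap\alpha_m}(\mathbf c_\ell-\mathbf c_m)
=\mathbf x_{\alpha_\ell\cap\alpha_m}-\mathbf x_{\alpha_\ell\cap\alpha_m}
=\mathbf 0.
$$

Thus $\mathbf d=\mathbf 0$ and all the $\mathbf c_\ell$ coincide. Since the $\alpha_\ell$ cover all rows, $\mathbf x=\mathbf B\mathbf c_1$. We have shown that

$$
\operatorname{range}(\mathbf M')\subseteq H\subseteq\operatorname{range}(\mathbf B).
$$

The outer spaces both have dimension $R$, so all three are equal. ∎

*Discussion.* Theorem 3.1 includes the constructive part of [9, Theorem 3.4]. Indeed, the equations $\mathbf M^{(\ell)}_{\rm obs}\boldsymbol\Gamma^{(\ell)}=\widehat{\mathbf B}_{\alpha_\ell}$ used there are solvable for the $\boldsymbol\Gamma^{(\ell)}$ exactly when the columns of $\widehat{\mathbf B}$ lie in $H$. Every solution $\widehat{\mathbf B}$ of rank $R$ therefore spans $\operatorname{range}(\mathbf M)$.

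## 4. MLSVD of a fiber-wise observed tensor

For $n=1,2$, suppose that we are given $L_n$ fully observed submatrices of $\mathbf X_{[n]}$, with row sets $\alpha^{(n)}_\ell$. Let $H_1\subseteq\mathbb C^I$ and $H_2\subseteq\mathbb C^J$ be the corresponding subspaces (3.1). Let $\boldsymbol\nabla^{(\mathbf A)}$ and $\boldsymbol\nabla^{(\mathbf B)}$ be the overlap matrices (3.2), formed with the factors $\mathbf A$ and $\mathbf B$ of (2.1).

### 4.1. Algorithm

For each $k$, consider the following conditions on an unknown $\mathbf Z\in\mathbb C^{I\times J}$:

$$
\operatorname{range}(\mathbf Z)\subseteq H_1,\qquad
\operatorname{range}(\mathbf Z^{\mathrm T})\subseteq H_2,\qquad
z_{ij}=x_{ijk}\ \text{ for }(i,j)\in\Omega.
\tag{4.1}
$$

By subsection 3.1, this is a linear system whose coefficients and right-hand side are computed from the observed entries alone.

> **Algorithm 4.1.** MLSVD by completion of the frontal slices.
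>
> **Input:** The observed fibers and the two families of submatrices.
>
> **Output:** $\mathbf A$, $\mathbf B$, $\mathbf C$ and $\mathcal G$.
>
> 1. For $k=1,\dots,K$, solve (4.1) and take the solution as the $k$th frontal slice.
> 2. Compute (2.1) for the resulting complete tensor.

### 4.2. Uniqueness conditions

**Theorem 4.1.** *Let $\mathcal X\in\mathbb C^{I\times J\times K}$ have multilinear rank $(R_1,R_2,R_3)$, and let its mode-3 fibers indexed by $\Omega$ be observed exactly. Suppose that the given fully observed submatrices of $\mathbf X_{[n]}$ have rank $R_n$ for $n=1,2$, and that*

$$
\begin{cases}
\boldsymbol\nabla^{(\mathbf A)}\text{ has full column rank},\\
\bigcup_{\ell=1}^{L_1}\alpha^{(1)}_\ell=\{1,\dots,I\},\\
\boldsymbol\nabla^{(\mathbf B)}\text{ has full column rank},\\
\bigcup_{\ell=1}^{L_2}\alpha^{(2)}_\ell=\{1,\dots,J\},\\
\operatorname{rank}\bigl(\mathbf S_{\rm fib}(\mathbf B\otimes\mathbf A)\bigr)=R_1R_2.
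\end{cases}
\tag{4.2}
$$

*Then $\mathbf X_{::k}$ is the only solution of (4.1) for each $k$, so Algorithm 4.1 retrieves the factor matrices and the core of the MLSVD of $\mathcal X$. Moreover, $\mathcal X$ is the only $I\times J\times K$ tensor that has the observed fibers, mode-1 rank at most $R_1$ and mode-2 rank at most $R_2$.*

*Proof.* Let $\mathcal X'$ be any tensor with the observed fibers and these two rank bounds, for example $\mathcal X$ itself. Theorem 3.1, applied to the first two unfoldings, gives

$$
\operatorname{range}(\mathbf X'_{[1]})=H_1=\operatorname{range}(\mathbf A),\qquad
\operatorname{range}(\mathbf X'_{[2]})=H_2=\operatorname{range}(\mathbf B).
$$

Hence $\mathbf X'_{::k}$ solves (4.1). All assertions follow once we show that (4.1) has at most one solution.

The difference $\mathbf D$ of two solutions has its columns in $\operatorname{range}(\mathbf A)$ and its transposed rows in $\operatorname{range}(\mathbf B)$. Thus $\mathbf D=\mathbf A\mathbf E\mathbf B^{\mathrm T}$ with $\mathbf E=\mathbf A^{\mathrm H}\mathbf D\mathbf B^*$. Since $\mathbf D$ vanishes on $\Omega$,

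$$
\mathbf S_{\rm fib}(\mathbf B\otimes\mathbf A)\operatorname{vec}(\mathbf E)=\mathbf 0.
$$

The last condition in (4.2) gives $\mathbf E=\mathbf 0$, and so $\mathbf D=\mathbf 0$. ∎

The hypotheses of [9, Theorem 5.1] are those of Theorem 4.1, together with the requirement that the matrix of observed fibers have rank $R_3$. That theorem is therefore proved in full.

### 4.3. Discussion

The procedure in [9] computes the factor matrices first and the core last. For completeness, we check that this order of computation is also exact, and that the omitted hypothesis holds automatically.

**Corollary 4.2.** *Under the assumptions of Theorem 4.1, the observed fibers span $\operatorname{range}(\mathbf C)$. Let $\widehat{\mathbf A}$, $\widehat{\mathbf B}$ and $\widehat{\mathbf C}$ hold orthonormal bases of $H_1$, $H_2$ and this span, and put $\mathcal Y=\mathcal X\cdot_3\widehat{\mathbf C}^{\mathrm H}$. Then the equations*

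$$
\mathbf S_{\rm fib}(\widehat{\mathbf B}\otimes\widehat{\mathbf A})\operatorname{vec}(\widehat{\mathbf G}_{::r})
=\mathbf S_{\rm fib}\operatorname{vec}(\mathbf Y_{::r}),
\qquad r=1,\dots,R_3,
\tag{4.3}
$$

*which involve only observed data, have a unique solution $\widehat{\mathcal G}$. It satisfies $\mathcal X=\widehat{\mathcal G}\cdot_1\widehat{\mathbf A}\cdot_2\widehat{\mathbf B}\cdot_3\widehat{\mathbf C}$.*

*Proof.* The rows of $\mathbf T=[\operatorname{vec}(\mathbf X_{::1}),\dots,\operatorname{vec}(\mathbf X_{::K})]$ are the mode-3 fibers, so $\mathbf T$ has rank $R_3$. Its columns lie in $\operatorname{range}(\mathbf B\otimes\mathbf A)$, on which $\mathbf S_{\rm fib}$ is injective by (4.2). Hence the matrix $\mathbf S_{\rm fib}\mathbf T$ of observed fibers also has rank $R_3$.

Together with Theorem 3.1, this shows that $\widehat{\mathbf A},\widehat{\mathbf B},\widehat{\mathbf C}$ differ from $\mathbf A,\mathbf B,\mathbf C$ by unitary right factors. The coefficient matrix in (4.3) therefore has full column rank. The core $\widehat{\mathcal G}$ of $\mathcal X$ in the new bases satisfies $\mathbf Y_{::r}=\widehat{\mathbf A}\widehat{\mathbf G}_{::r}\widehat{\mathbf B}^{\mathrm T}$, so it is the unique solution. ∎

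This is [9, Algorithm 5.1], apart from two implementation choices that do not affect the result.

First, that algorithm finds $H_1$ and $H_2$ from the compressed tensor $\mathcal Y$. Because whole fibers are observed, each given submatrix can be enlarged to include all values of $k$. Its range is unchanged, since its rank was already maximal. Compressing the fibers also preserves this range, since $\mathcal Y=\mathcal X\cdot_3\widehat{\mathbf C}^{\mathrm H}$ and $\mathcal X=\mathcal Y\cdot_3\widehat{\mathbf C}$. The corresponding submatrices of $\mathbf Y_{[1]}$ and $\mathbf Y_{[2]}$ thus define the same $H_1$ and $H_2$.

Second, each subspace (3.1) is computed spectrally. Let $\boldsymbol\Pi_\ell$ be the orthogonal projector onto the vectors that satisfy the $\ell$th condition in (3.1). The three methods of [9, section 4] all return the dominant $R$-dimensional eigenspace of $\sum_\ell\boldsymbol\Pi_\ell$, which is $\mathbf P\mathbf P^{\mathrm H}=L\mathbf I-\mathbf Q\mathbf Q^{\mathrm H}$ in the notation used there. We have $\sum_\ell\mathbf x^{\mathrm H}\boldsymbol\Pi_\ell\mathbf x\le L\|\mathbf x\|^2$, with equality exactly for $\mathbf x\in H$. Since $\dim(H)=R$ by Theorem 3.1, that eigenspace is $H$.

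## 5. Conclusion

Under the rank, covering and overlap conditions of Theorem 4.1, recovery from exact fibers is a linear problem. The observed submatrices confine the columns and rows of every frontal slice to two computable subspaces. The covering and overlap conditions identify these with the true mode-1 and mode-2 spaces, and the Kronecker rank condition leaves only one choice for each slice. This proves the recovery theorem of [9]. Algorithm 4.1 serves to shorten the proof, and no claim is made about its cost or its accuracy on noisy data.
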